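\documentclass[sort&compress,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}
\title{Sharp Stability Margins of Infinite-dimensional Sampled-data Systems under Fast Sampling and Desch-Schappacher Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the robustness of an infinite-dimensional sampled-data system can deteriorate as the sampling period $\tau$ tends to zero, when the nominal system is exponentially stable uniformly in $\tau$. If the control operator and a Desch-Schappacher perturbation have degrees of unboundedness $\beta,\delta\in[0,1]$, then stability is preserved for perturbation gains up to a constant times $\tau^{\beta\delta}$. This order is attained for all $\beta,\delta>0$. The exponent is optimal even on a Hilbert space with two inputs, a rank-one perturbation, and a robust continuous-time closed loop. For one input, the worst-case order is instead $1/\log(1/\tau)$, provided that $\beta<1$, the semigroup is hyperbolic, the continuous-time closed loop is robust, and the nominal transfer functions satisfy uniform bounds.
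\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the sampled-data system
\begin{equation}\label{eq:plant}
\left\{
\begin{aligned}
\dot x(t)&=(A+cD)x(t)+Bu(t),\quad t\ge0;\qquad x(0)=x^0\in X,\\
u(t)&=Fx(k\tau),\quad k\tau\le t<(k+1)\tau,~k=0,1,2,\dots.
\end{aligned}
\right.
\end{equation}
Here $X$ and $U$ are complex Banach spaces, $A$ generates a strongly continuous semigroup $(T(t))_{t\ge0}$ on $X$, and $F:X\to U$ is bounded. The control operator $B$ and the Desch-Schappacher perturbation $D$ take values in the extrapolation space $X_{-1}$. The gain $c\in[0,1]$ measures the size of the perturbation, and the system with $c=0$ is called nominal. We ask how large $c$ may be when the sampling period $\tau$ is small.

For a fixed sampling period, Wakaiki \cite{Wakaiki} proved that exponential stability of the nominal system persists for all small $c$. In other words, the stability margin $c^*(\tau)$, defined in Section~\ref{sec:pre}, is positive. Earlier results concern bounded control operators with Miyadera-Voigt or relatively bounded perturbations \cite{WY}, and unbounded control operators with Lipschitz perturbations \cite{WS}. The theorem of \cite{Wakaiki} does not say how $c^*(\tau)$ depends on $\tau$. In finite dimensions, fast sampling recovers the behavior of the continuous-time loop \cite{CF}, so one might expect a margin independent of $\tau$.

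The effect of fast sampling on the nominal system has been studied separately. On Hilbert spaces, a compact stabilizing feedback remains stabilizing if $B$ is bounded or the semigroup is analytic \cite{LRT}. Riesz-spectral systems are treated in \cite{RT06,W21,W23}. Rebarber and Townley \cite{RT02} showed that, in general, arbitrarily fast sampling can destroy stability. We exclude this for the nominal system by assuming that it is exponentially stable with constants independent of small $\tau$.

Under this assumption, we find the worst-case order of $c^*(\tau)$. It is expressed through degrees of unboundedness $\beta,\delta\in[0,1]$ of $B$ and $D$. Bounded operators have degree $0$, and every pair allowed in \cite{Wakaiki} has degrees $\beta=\delta=1$. Theorem~\ref{thm:product} gives, for small $\tau$,
\begin{equation}\label{eq:product}
c^*(\tau)\ge\kappa\,\tau^{\beta\delta}.
\end{equation}
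Thus the margin can vanish only when $B$ and $D$ are both unbounded, which is the situation that distinguishes \cite{Wakaiki} from \cite{WY,WS}. Theorem~\ref{thm:sharp} shows that this order is attained, for all small $\tau$, whenever $\beta,\delta>0$. The example has infinitely many inputs and is posed on $\ell^2$ if $\delta<1$ and on $\mathrm{c}_0$ if $\delta=1$. Its continuous-time closed loop is exponentially stable for \emph{every} complex gain $c$, so the loss is caused by sampling alone. With finitely many inputs on a reflexive space and $\beta\delta>0$, the ratio $c^*(\tau)/\tau^{\beta\delta}$ tends to infinity. However, it can do so arbitrarily slowly along a sequence, even with two inputs, a rank-one perturbation, and a robust continuous-time loop.

Single-input systems behave differently. Suppose that $\beta<1$, the semigroup is hyperbolic, the continuous-time loop is robust, and the nominal transfer functions satisfy the uniform bounds \eqref{eq:nominalTF}. Then $c^*(\tau)\ge\kappa/\log(1/\tau)$ by Theorem~\ref{thm:log}, and this order is attained along a sequence. The two-input example with $\beta<1$ satisfies the same hypotheses, so the number of inputs accounts for the difference.

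The proof in \cite{Wakaiki} compares the perturbed and nominal systems over one sampling period. To obtain \eqref{eq:product}, we compare them over a time of order $\tau^\beta$. The examples rely on aliasing. The perturbation creates a large loop transfer matrix that is nilpotent, or nearly so, and hence harmless in continuous time. Sampling adds its values at different frequencies, and the sum has large eigenvalues. With one input there is no such nilpotence, and only the harmonic series produced by the hold remains.

Section~\ref{sec:pre} collects definitions and known facts. The lower bounds are proved in Section~\ref{sec:lower}, and the examples are constructed in Section~\ref{sec:examples}.

\paragraph*{Notation}
We write $\cL(X,Y)$ for the bounded linear operators from $X$ to $Y$, and $\cL(X):=\cL(X,X)$. The space $C([0,h],X)$ carries the supremum norm, and $\mathrm{c}_0$ is the space of null sequences. We set $[t]:=\tau\lfloor t/\tau\rfloor$. The letter $C$ denotes constants that may depend on the system, but not on $\tau$, $c$, time, frequency, or summation indices.

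\section{Preliminaries}\label{sec:pre}
\subsection{Desch-Schappacher perturbations and solutions}
Let $X_{-1}$ be the completion of $X$ in the norm $\|(\lambda I-A)^{-1}x\|$, where $\lambda$ is in the resolvent set of $A$. We keep the symbols $A$ and $T(t)$ for the extensions to $X_{-1}$, and write $R(s):=(sI-A)^{-1}\in\cL(X_{-1},X)$. Throughout, $B\in\cL(U,X_{-1})$, $F\in\cL(X,U)$, and $D\in\cL(X,X_{-1})$. Define
\[
(Vf)(t):=\int_0^tT(t-s)Df(s)\,\dd s .
\]
The operator $D$ is a \emph{Desch-Schappacher perturbation} if, for some $t_0>0$, $V$ maps $C([0,t_0],X)$ into itself with norm less than one. This is the definition of \cite[Section~III.3.a]{EN}, written for vector-valued functions. It implies that the part of $A+D$ in $X$ generates a strongly continuous semigroup \cite[Theorem~III.3.1]{EN}. Until the end of Section~\ref{sec:lower}, $D$ is such a perturbation. We take $t_0\le1$ and $\tau\le t_0$.

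We use the following facts from \cite[Section~2 and Lemma~3.2]{Wakaiki}. For $c\in[0,1]$, the semigroup $(T_c(t))_{t\ge0}$ generated by the part of $A+cD$ in $X$ has extrapolation space $X_{-1}$. The operators
\[
S_c(t)u:=\int_0^tT_c(s)Bu\,\dd s,\qquad S(t):=S_0(t),
\]
form a strongly continuous family in $\cL(U,X)$, and
\begin{equation}\label{eq:cocycle}
S_c(t+t')=S_c(t)+T_c(t)S_c(t').
\end{equation}
The solution of \eqref{eq:plant} is given by
\[
x(k\tau+t)=\Delta_c(t)x(k\tau),\quad 0\le t\le\tau,\qquad \Delta_c(t):=T_c(t)+S_c(t)F.
\]
It is continuous in $X$ and satisfies the differential equation in $X_{-1}$ between sampling instants. The system is exponentially stable if and only if $\Delta_c(\tau)$ has spectral radius less than one. By variation of constants,
\begin{equation}\label{eq:VCF}
T_c(\cdot)x^0+S_c(\cdot)u=(I-cV)^{-1}\big(T(\cdot)x^0+S(\cdot)u\big)\quad\text{on }[0,t_0].
\end{equation}

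The semigroup is \emph{hyperbolic} if it is the direct sum of an exponentially stable semigroup and a group that is exponentially stable in backward time. Either summand may be trivial. In this case, $i\RR$ lies in the resolvent set of $A$.

\begin{lemma}\label{lem:hyp}
If $(T(t))_{t\ge0}$ is hyperbolic, then
\[
\sup_{|\zeta|=1,~t_0/2\le t\le t_0}\|(\zeta I-T(t))^{-1}\|<\infty,\qquad
\sup_{s\in i\RR}\|R(s)D\|_{\cL(X)}<\infty .
\]
\end{lemma}
\begin{proof}
The first bound follows from Neumann series on the two summands. It implies the second, because
\[
\big(I-e^{-st_0}T(t_0)\big)R(s)Dx=\int_0^{t_0}e^{-st}T(t)Dx\,\dd t=(Vf)(t_0)
\]
with $f(t):=e^{-s(t_0-t)}x$.
\end{proof}

\subsection{Degrees of unboundedness}
Let $v(h)$ be the norm of $V$ on $C([0,h],X)$. Then $v(h)\le v(t_0)<1$ for $h\le t_0$.

\begin{definition}
Let $\beta,\delta\in[0,1]$. We say that $B$ has \emph{degree} $\beta$ if $\|S(h)\|_{\cL(U,X)}=O(h^{1-\beta})$, and that $D$ has \emph{degree} $\delta$ if $v(h)=O(h^{1-\delta})$, as $h\downarrow0$.
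\end{definition}

These are time-domain variants of the degree of unboundedness in \cite{RW}. An operator of a given degree also has every larger degree, and degree $1$ is no restriction. Recall that $B$ is \emph{$L^p$-admissible}, $1\le p<\infty$, if
\[
\left\|\int_0^tT(t-s)Bw(s)\,\dd s\right\|_X\le C\|w\|_{L^p([0,t],U)},\qquad 0\le t\le1 .
\]
If $B$ or $D$ is $L^p$-admissible, then it has degree $1-1/p$.

\subsection{Stability margin}
\begin{definition}
Suppose that the nominal system with sampling period $\tau$ is exponentially stable. The \emph{stability margin} $c^*(\tau)$ is the supremum of all $\bar c\in[0,1]$ such that \eqref{eq:plant} is exponentially stable for every $c\in[0,\bar c]$.
\end{definition}

\begin{definition}
The nominal system is \emph{uniformly stable} if there exist $M\ge1$ and $\omega,\tau_0>0$ such that, for every $\tau\in(0,\tau_0]$, its solutions satisfy
\begin{equation}\label{eq:uniform}
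\|x(t)\|\le Me^{-\omega t}\|x^0\|\qquad\forall x^0\in X,~\forall t\ge0 .
\end{equation}
\end{definition}

\begin{definition}
The system is \emph{robust in continuous time} if the following two conditions hold:
\begin{enumerate}
\item For every $c\in\CC$ of sufficiently small modulus, the part of $A+BF+cD$ in $X$ generates an exponentially stable semigroup.
\item The operator $sI-A-BF:X\to X_{-1}$ is invertible for all $s\in i\RR$, and
\begin{equation}\label{eq:ct}
\sup_{s\in i\RR}\|(sI-A-BF)^{-1}D\|_{\cL(X)}<\infty .
\end{equation}
\end{enumerate}
\end{definition}

The bound \eqref{eq:ct} is the usual frequency-domain condition in the theory of stability radii; see \cite{PT}.

\section{Lower bounds on stability margin}\label{sec:lower}
This section establishes two lower bounds. Their optimality is shown in Theorem~\ref{thm:sharp}.

\begin{theorem}\label{thm:product}
Let $B$ have degree $\beta$, and let $D$ be a Desch-Schappacher perturbation of degree $\delta$. If the nominal system is uniformly stable, then the following statements hold:
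\begin{enumerate}
\item There exists $\kappa>0$ such that $c^*(\tau)\ge\kappa\tau^{\beta\delta}$ for all sufficiently small $\tau$.
\item If $\beta\delta>0$, $X$ is reflexive, and $F$ is compact, then $c^*(\tau)/\tau^{\beta\delta}\to\infty$ as $\tau\downarrow0$.
\item If $B$ is $L^p$-admissible for some $p<\infty$, then $\liminf_{\tau\downarrow0}c^*(\tau)>0$.
\end{enumerate}
\end{theorem}

For the second bound, we introduce the continuous-time and sampled loop transfer functions
\[
G_c(s):=F(sI-A-cD)^{-1}B,\qquad G_c^\tau(\zeta):=F(\zeta I-T_c(\tau))^{-1}S_c(\tau).
\]

\begin{theorem}\label{thm:log}
Let $U=\CC$, let $(T(t))_{t\ge0}$ be hyperbolic, let $B$ have degree $\beta<1$, and let $D$ be a Desch-Schappacher perturbation. Suppose that the system is robust in continuous time, that the nominal system is exponentially stable for all $\tau$ in some interval $(0,\tau_0]$, and that
\begin{equation}\label{eq:nominalTF}
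\sup_{s\in i\RR}|G_0(s)|<\infty,\qquad
\inf_{0<\tau\le\tau_0,~|\zeta|=1}|1-G_0^\tau(\zeta)|>0 .
\end{equation}
Then there exists $\kappa>0$ such that $c^*(\tau)\ge\kappa/\log(1/\tau)$ for all sufficiently small $\tau$.
\end{theorem}

\subsection{General input spaces}
Let $h=m\tau\le t_0$ with $m\in\mathbb{N}$. Define $\Gamma:C([0,h],U)\to C([0,h],X)$ by
\[
(\Gamma w)(t):=\int_0^tT(t-s)Bw([s])\,\dd s .
\]
On $[0,h]$, the solution of \eqref{eq:plant} satisfies
\begin{equation}\label{eq:window}
x=T(\cdot)x^0+\Gamma Fx+cVx .
\end{equation}
The first lemma shows that the feedback has bounded effect over times of order $\tau^\beta$.

\begin{lemma}\label{lem:Gamma}
If $B$ has degree $\beta$, then there exists $a>0$, independent of $\tau$ and $m$, such that
\[
\|\Gamma\|\le ah\tau^{-\beta},\qquad
\|(I-\Gamma F)^{-1}\|\le\exp\big(a\|F\|h\tau^{-\beta}\big).
\]
\end{lemma}
\begin{proof}
For $k\tau\le t\le(k+1)\tau$ with $k<m$,
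\[
(\Gamma w)(t)=S(t-k\tau)w(k\tau)+\sum_{l<k}T\big(t-(l+1)\tau\big)S(\tau)w(l\tau).
\]
Hence $\|(\Gamma w)(t)\|\le a\tau^{1-\beta}\sum_{l\le k}\|w(l\tau)\|$, which gives the first bound.

The equation $f=g+\Gamma Ff$ is solved uniquely, one sampling interval at a time. Put $\alpha:=a\|F\|\tau^{1-\beta}$ and $f_k:=\sup_{t\le k\tau}\|f(t)\|$. Then $f_0\le\|g\|$ and $f_{k+1}\le\|g\|+\alpha\sum_{l\le k}f_l$. By induction, $f_m\le(1+\alpha)^m\|g\|\le e^{\alpha m}\|g\|$.
\end{proof}

Next we turn an estimate on $[0,h]$ into a bound on the margin.

\begin{lemma}\label{lem:window}
Suppose that the nominal system satisfies \eqref{eq:uniform}. Let $\gamma$ be the norm of $(I-\Gamma F)^{-1}V$ on $C([0,h],X)$, and put $\kappa_0:=\omega e^{-\omega}/(4M^2)$. If $c\in[0,1]$ and $c\gamma\le\kappa_0h$, then the solutions of \eqref{eq:plant} satisfy
\[
\|x(t)\|\le2M^2e^{\omega/2}e^{-\omega t/2}\|x^0\|\qquad\forall t\ge0 .
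\]
In particular, $c^*(\tau)\ge\min\{1,\kappa_0h/\gamma\}$.
\end{lemma}
\begin{proof}
Let $\bar x$ be the nominal solution starting at $x^0$. By \eqref{eq:window},
\[
x=\bar x+c(I-\Gamma F)^{-1}Vx\quad\text{on }[0,h].
\]
Since $c\gamma\le1/2$, it follows that
\begin{equation}\label{eq:onewindow}
\sup_{t\le h}\|x(t)\|\le2M\|x^0\|,\qquad
\|\Delta_c(\tau)^m-\Delta_0(\tau)^m\|\le2M\kappa_0h .
\end{equation}
The norm $\|\xi\|_*:=\sup_{k\ge0}e^{\omega kh}\|\Delta_0(\tau)^{km}\xi\|$ satisfies $\|\xi\|\le\|\xi\|_*\le M\|\xi\|$ and $\|\Delta_0(\tau)^m\|_*\le e^{-\omega h}$. Using $h\le1$, we obtain
\[
\|\Delta_c(\tau)^m\|_*\le e^{-\omega h}+2M^2\kappa_0h\le e^{-\omega h}(1+\omega h/2)\le e^{-\omega h/2}.
\]
Thus $\|x(kh)\|\le Me^{-\omega kh/2}\|x^0\|$. The first inequality in \eqref{eq:onewindow} controls the intermediate times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
We begin with statement 3. Admissibility gives $\|\Gamma\|\le Ch^{1/p}$. Hence there exists $t_1\in(0,t_0]$ such that $\|\Gamma F\|\le1/2$ whenever $h\le t_1$. For small $\tau$, choose $h=m\tau\in[t_1/2,t_1]$. Then $\gamma\le2$, and Lemma~\ref{lem:window} yields $c^*(\tau)\ge\kappa_0t_1/4$. The same argument proves statement 1 for $\beta=0$, since then $\|\Gamma\|\le ah$.

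Now let $\beta>0$, and take $b>0$ with $v(h)\le bh^{1-\delta}$ on $(0,t_0]$. Fix $L\ge1$ and put $m:=\lceil L\tau^{\beta-1}\rceil$. For small $\tau$,
\[
L\tau^\beta\le h\le2L\tau^\beta\le t_0 .
\]
With $L=1$, Lemma~\ref{lem:Gamma} gives $\gamma\le e^{2a\|F\|}bh^{1-\delta}$. Statement 1 follows from Lemma~\ref{lem:window}, because $h^\delta\ge\tau^{\beta\delta}$.

For statement 2, we write
\[
(I-\Gamma F)^{-1}V=V+(I-\Gamma F)^{-1}\Gamma FV .
\]
Let $v_F(h)$ be the norm of $FV:C([0,h],X)\to C([0,h],U)$. Then
\begin{equation}\label{eq:gammaL}
\gamma\le bh^{1-\delta}+2aLe^{2aL\|F\|}v_F(h).
\end{equation}
Put $F_\lambda:=\lambda FR(\lambda)$ for large $\lambda>0$. Since $X$ is reflexive, $\lambda R(\lambda)^*\to I$ strongly on $X^*$. The compactness of $F^*$ therefore gives $\|F-F_\lambda\|_{\cL(X,U)}\to0$ as $\lambda\to\infty$. Since $R(\lambda)D\in\cL(X)$, there is a constant $C_\lambda$ with
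\[
v_F(h)\le\|F-F_\lambda\|\,bh^{1-\delta}+C_\lambda h .
\]
As $\delta>0$, this shows that $v_F(h)=o(h^{1-\delta})$. By \eqref{eq:gammaL}, $\gamma\le2bh^{1-\delta}$ for small $\tau$. Hence
\[
\liminf_{\tau\downarrow0}\frac{c^*(\tau)}{\tau^{\beta\delta}}\ge\frac{\kappa_0L^\delta}{2b},
\]
and $L$ is arbitrary.
\end{proof}

\subsection{Single-input systems}
In this subsection we assume the hypotheses of Theorem~\ref{thm:log}. Increasing $\beta$ if necessary, we take $0<\beta<1$.

By \eqref{eq:VCF}, $\|T_c(t)-T(t)\|\le Cc$ on $[0,t_0]$. We can therefore choose $c_1\in(0,1]$ such that the first bound of Lemma~\ref{lem:hyp} holds for $T_c$, uniformly in $c\in[0,c_1]$, and such that $c_1\|R(s)D\|\le1/2$ on $i\RR$. For small $\tau$, take $m$ with $m\tau\in[t_0/2,t_0]$. The factorization
\[
\zeta^mI-T_c(m\tau)=\big(\zeta I-T_c(\tau)\big)\sum_{k<m}\zeta^{m-1-k}T_c(k\tau)
\]
shows that
\begin{equation}\label{eq:discres}
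\|(\zeta I-T_c(\tau))^{-1}\|\le C/\tau,\qquad|\zeta|=1,~0\le c\le c_1 .
\end{equation}

The next lemma is the step that requires a single input.

\begin{lemma}\label{lem:trace}
For $s\in i\RR$ and $c\in[0,c_1]$, one has $|G_c(s)-G_0(s)|\le Cc$.
\end{lemma}
\begin{proof}
Write $R:=R(s)$ and $R_F:=(sI-A-BF)^{-1}$. Since $I-RBF$ is invertible, we have $G_0(s)\ne1$ and
\[
RBFR=(1-G_0(s))(R_F-R).
\]
Consider the operator
\[
W:=RB\,FRD(I-cRD)^{-1}=(1-G_0(s))(R_FD-RD)(I-cRD)^{-1}.
\]
By \eqref{eq:ct}, \eqref{eq:nominalTF}, and Lemma~\ref{lem:hyp}, $\|W\|\le C$. Its rank is at most one, so $|\operatorname{tr}W|\le\|W\|$. Finally,
\[
G_c(s)-G_0(s)=c\,FRD(I-cRD)^{-1}RB=c\operatorname{tr}W.\qedhere
\]
\end{proof}

We pass to the sampled transfer function by a quantitative form of the classical aliasing formula. For that formula see \cite{BMMF}, and see \cite{Castillo} for a version for resolvents of generators.

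\begin{lemma}\label{lem:alias}
For small $\tau$, $|\zeta|=1$, and $c\in[0,c_1]$,
\[
|G_c^\tau(\zeta)-G_0^\tau(\zeta)|\le C\big(c\log(1/\tau)+\tau\big).
\]
\end{lemma}
\begin{proof}
We regard $B$ and $S_c(t)$ as vectors. Write $\zeta=e^{s\tau}$ with $s\in i\RR$ and $|s|\le\pi/\tau$. Define
\[
x_c(0):=(\zeta I-T_c(\tau))^{-1}S_c(\tau),\qquad x_c(t):=T_c(t)x_c(0)+S_c(t),\quad0\le t\le\tau .
\]
Then $x_c(\tau)=\zeta x_c(0)$. Hence $\phi_c(\theta):=e^{-s\tau\theta}Fx_c(\tau\theta)$ extends to a continuous function of period one, and $\phi_c(0)=G_c^\tau(\zeta)$.

Put $s_k:=s+2\pi ik/\tau$. Multiply $\dot x_c=(A+cD)x_c+B$ by $e^{-s_kt}$ and integrate over $[0,\tau]$ in $X_{-1}$. The boundary terms cancel, and the $k$th Fourier coefficient of $\phi_c$ is found to be $\eta_kG_c(s_k)$, where
\[
\eta_k:=\frac1\tau\int_0^\tau e^{-s_kt}\,\dd t,\qquad|\eta_k|\le\frac1{\max\{1,|k|\}} .
\]

By \eqref{eq:cocycle}, $(T_c(t)-I)S_c(\tau)=(T_c(\tau)-I)S_c(t)$, and therefore
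\[
x_c(t)=x_c(0)+(\zeta-1)(\zeta I-T_c(\tau))^{-1}S_c(t).
\]
From \eqref{eq:VCF} and \eqref{eq:cocycle}, we have $\|S_c(t)-S_c(t')\|\le C|t-t'|^{1-\beta}$ on $[0,t_0]$. Together with \eqref{eq:discres}, this shows that $\phi_c$ is H\"older continuous with exponent $1-\beta$ and constant at most $C/\tau$.

Bernstein's theorem \cite[Section~III.3]{Zygmund} states that the $n$th Fej\'er mean of a periodic function with H\"older exponent $\alpha\in(0,1)$ and constant $L$ approximates it uniformly within $C_\alpha Ln^{-\alpha}$. Applying it to $\phi_c-\phi_0$ and using Lemma~\ref{lem:trace}, we obtain
\[
|G_c^\tau(\zeta)-G_0^\tau(\zeta)|\le Cc\sum_{|k|\le n}|\eta_k|+C\tau^{-1}n^{\beta-1}.
\]
The choice $n:=\lceil\tau^{-2/(1-\beta)}\rceil$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
By Lemma~\ref{lem:alias} and \eqref{eq:nominalTF}, there exists $\kappa>0$ such that $G_c^\tau(\zeta)\ne1$ for small $\tau$, $|\zeta|=1$, and $0\le c\le\kappa/\log(1/\tau)$. For these values,
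\[
\zeta I-\Delta_c(\tau)=\big(\zeta I-T_c(\tau)\big)\big(I-(\zeta I-T_c(\tau))^{-1}S_c(\tau)F\big)
\]
is invertible. By \eqref{eq:VCF}, $c\mapsto\Delta_c(\tau)$ is continuous in norm. Hence so is the spectral projection of $\Delta_c(\tau)$ associated with the open unit disk. This projection equals $I$ at $c=0$, and $I$ is isolated among projections. Thus the spectral radius of $\Delta_c(\tau)$ is less than one for all $c$ in the above interval.
\end{proof}

\section{Examples}\label{sec:examples}
We now show that the orders obtained in Section~\ref{sec:lower} cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $\beta,\delta\in(0,1]$. For each of the three statements below, there exists a system that satisfies it and has the following properties: $(T(t))_{t\ge0}$ is exponentially stable, $B$ has degree $\beta$, $D$ is a Desch-Schappacher perturbation of degree $\delta$, the nominal system is uniformly stable, $G_0=0$, $G_0^\tau=0$, and the system is robust in continuous time.
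\begin{enumerate}
\item The spaces $X$ and $U$ are isomorphic to $\ell^2$ if $\delta<1$ and to $\mathrm{c}_0$ if $\delta=1$. The continuous-time closed loop is exponentially stable for every $c\in\CC$, and
\[
c^*(\tau)\le12\,\tau^{\beta\delta}\quad\text{for all sufficiently small }\tau .
\]
\item Given a positive function $\psi$ with $\psi(\tau)\to\infty$ as $\tau\downarrow0$: $X=\ell^2$, $U=\CC^2$, $D$ has rank one, and
\[
c^*(\tau_j)\le\psi(\tau_j)\,\tau_j^{\beta\delta}\quad\text{for some sequence }\tau_j\downarrow0 .
\]
\item Given that $\beta<1$: $X=\ell^2$, $U=\CC$, and
\[
c^*(\tau_j)\le C/\log(1/\tau_j)\quad\text{for some sequence }\tau_j\downarrow0 .
\]
\end{enumerate}
\end{theorem}

All three systems belong to one family, which we analyze first.

\subsection{Cascades of oscillators}
Let $E$ be $\ell^2$ or $\mathrm{c}_0$. Let $Y=Z$ be the space of sequences in $\CC^2$ whose Euclidean norms form an element of $E$. Set $X:=Y\times Z$, with the Hilbert norm or the maximum norm, respectively. Write $e_1,e_2$ for the standard basis of $\CC^2$, and put
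\[
J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad P_\pm:=\frac{I\mp iJ}{2}.
\]
The matrices $P_\pm$ are the orthogonal projections onto the eigenspaces of $J$ for $\pm i$.

Given frequencies $N_n\ge1$, set $r_n:=N_n^\beta$ and
\[
A_{Y,n}:=N_nJ-(1+r_n)I,\qquad A_{Z,n}:=N_nJ-I .
\]
Let $A_Y$ and $A_Z$ be the corresponding block diagonal operators with maximal domains, and let $A:=\diag(A_Y,A_Z)$. Then $\|T(t)\|\le e^{-t}$, and $Y_{-1}=Z_{-1}$ consists of the sequences $y$ with $(y_n/N_n)_n\in Y$. The spectrum of $A_Y$ is of the type found in structurally damped elastic systems \cite{CT}. We consider
\[
\dot y_n=A_{Y,n}y_n+c\sum_kD_{nk}z_k,\qquad
\dot z_n=A_{Z,n}z_n+B_nu,\qquad
u(t)=\sum_nF_ny_n([t]),
\]
where $B_n\in\cL(U,\CC^2)$, $F_n\in\cL(\CC^2,U)$, and $D_{nk}\in\cL(\CC^2)$ have real entries. These equations define $B$, $F$, and $D$. We impose two conditions:
\begin{enumerate}
\item[(A1)] The maps $u\mapsto(B_nu/r_n)_n$ and $y\mapsto\sum_nF_ny_n$ belong to $\cL(U,Z)$ and $\cL(Y,U)$. The scalar matrix $w_{nk}:=\|B_nF_k\|/r_n$ is bounded on $E$.
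\item[(A2)] The block matrix $(r_n^{-\delta}D_{nk})$ belongs to $\cL(Z,Y)$.
\end{enumerate}
They imply that $B\in\cL(U,X_{-1})$ and $D\in\cL(X,X_{-1})$. Since $B$ acts only on $z$ and $F$ reads only $y$, the transfer functions $G_0$ and $G_0^\tau$ vanish.

\begin{lemma}\label{lem:family}
Under {\rm(A1)} and {\rm(A2)}, $B$ has degree $\beta$ and the nominal system is uniformly stable. If $\delta<1$, then $D$ is a Desch-Schappacher perturbation of degree $\delta$.
\end{lemma}
\begin{proof}
The assertion on $B$ follows from (A1) and
\[
\left\|\int_0^te^{sA_{Z,n}}\dd s\right\|\le\min\{t,2/N_n\}\le2t^{1-\beta}/r_n .
\]
The assertion on $D$ follows from $\|T(t)D\|_{\cL(X)}\le C\sup_nr_n^\delta e^{-r_nt}\le Ct^{-\delta}$.

For $c=0$, we have $y(t)=e^{tA_Y}y(0)$ and $z(t)=e^{tA_Z}z(0)+\Phi(t)y(0)$, where
\[
\Phi_{nk}(t)=\int_0^te^{(t-s)A_{Z,n}}B_nF_ke^{[s]A_{Y,k}}\,\dd s .
\]
Inserting $I=P_++P_-$ on both sides of $B_nF_k$ reduces this to four scalar integrals
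\[
\mathcal I:=\int_0^te^{\lambda(t-s)}e^{\mu[s]}\,\dd s,\qquad\lambda=-1\pm iN_n,\quad\mu=-1-r_k\pm iN_k,
\]
with independent signs. We claim that $|\mathcal I|\le4/r_n$ for all $t$ and $\tau$.

Suppose that $N_k\ge N_n$. The first sampling interval contributes at most $2/N_n$, and the others contribute at most $\tau\sum_{l\ge1}e^{-r_kl\tau}\le1/r_k$. Hence $|\mathcal I|\le3/r_n$.

Suppose that $N_k<N_n$. The total variation of $s\mapsto e^{\mu[s]}$ does not exceed that of $s\mapsto e^{\mu s}$, which is $|\mu|/(1+r_k)\le1+N_k^{1-\beta}$. Integration by parts gives
\[
|\mathcal I|\le(3+N_k^{1-\beta})/N_n\le4/r_n .
\]

This proves the claim. Thus $\|\Phi_{nk}(t)\|\le16w_{nk}$, and $\|\Phi(t)\|\le C$ for all $t$ and $\tau$. For $\tau\le1$, choose $h=m\tau\in[1,2]$. The operator $\Delta_0(\tau)^m$ on $Y\times Z$ is triangular. Its diagonal entries have norm at most $e^{-h}$, and its off-diagonal entry is $\Phi(h)$. Hence its $k$th power has norm at most $C(1+k)e^{-kh}$, and \eqref{eq:uniform} holds with $\omega=1/2$.
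\end{proof}

To analyze the continuous-time loop, we use the standard decoupling of a cascade by a Sylvester equation. Let $\Pi_{nk}$ be the unique solution of
\begin{equation}\label{eq:sylvester}
\Pi_{nk}A_{Y,k}-A_{Z,n}\Pi_{nk}=B_nF_k .
\end{equation}
The eigenvalues $\lambda$ and $\mu$ in the preceding proof satisfy $|\mu-\lambda|\ge(r_k+|N_n-N_k|)/2$. Moreover, $r_n\le r_k+|N_n-N_k|$. Decomposing with $P_\pm$ again, we obtain
\begin{equation}\label{eq:Pi}
\|\Pi_{nk}\|\le\frac{8r_nw_{nk}}{r_k+|N_n-N_k|}\le8w_{nk}.
\end{equation}
Thus $\Pi:=(\Pi_{nk})\in\cL(Y,Z)$. The identity $\Pi=(A_Z\Pi+BF)A_Y^{-1}$ extends it to $\cL(Y_{-1},Z_{-1})$. We also write $\Pi$ for the operator $(y,z)\mapsto(0,\Pi y)$.

\begin{lemma}\label{lem:ct}
Assume {\rm(A1)} and {\rm(A2)}. If $D$ is a Desch-Schappacher perturbation and $\Pi D\in\cL(X)$, then the system is robust in continuous time.
\end{lemma}
\begin{proof}
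Since $\Pi^2=0$, the operator $I+\Pi$ has inverse $I-\Pi$ on both $X$ and $X_{-1}$. By \eqref{eq:sylvester} and $F\Pi=0$,
\begin{equation}\label{eq:similar}
(I-\Pi)(A+BF+cD)(I+\Pi)=A+cD',\qquad D':=(D-\Pi D)(I+\Pi).
\end{equation}
The Volterra operator of $D'$ is bounded on $C([0,t_0],X)$. Hence $cD'$ is a Desch-Schappacher perturbation for small complex $c$. As in \eqref{eq:VCF}, the perturbed semigroup has norm at most $e^{-t_0}+C|c|<1$ at time $t_0$, so it is exponentially stable. Finally,
\[
(sI-A-BF)^{-1}D=(I+\Pi)\big(R(s)D-R(s)\Pi D\big)
\]
is bounded on $i\RR$ by Lemma~\ref{lem:hyp}.
\end{proof}

Instability will be detected by solutions of period $2\tau$. Assume that $D$ is a Desch-Schappacher perturbation. Put $\Omega:=\pi/\tau$ and $q(t):=(-1)^{\lfloor t/\tau\rfloor}$. For $\xi\in U$, define
\[
z(t):=\int_0^\infty e^{sA_Z}B\xi\,q(t-s)\,\dd s,\qquad
y(t):=\int_0^\infty e^{sA_Y}Dz(t-s)\,\dd s,\qquad
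H\xi:=Fy(0).
\]
Splitting the integrals into pieces of length $\tau$ and using $\|T(t)\|\le e^{-t}$, we see that $z$ and $y$ are continuous with values in $Z$ and $Y$. Both change sign under translation by $\tau$. Let $H_{nk}$ be the contribution to $H$ that passes through $z_k$ and $y_n$, so that $H\xi=\sum_n\sum_kH_{nk}\xi$.

\begin{lemma}\label{lem:H}
If $H$ has a real eigenvalue $\sigma\ge1$, then $c^*(\tau)\le1/\sigma$. Moreover,
\begin{equation}\label{eq:Hseries}
H_{nk}=\frac4\pi\sum_{m=1,3,5,\dots}\frac1m\im\Big[F_n(im\Omega I-A_{Y,n})^{-1}D_{nk}(im\Omega I-A_{Z,k})^{-1}B_k\Big],
\end{equation}
where the imaginary part is taken entrywise, and
\begin{equation}\label{eq:Hcrude}
\|H_{nk}\|\le C\,\frac{\Omega\,\|F_n\|\,\|D_{nk}\|\,\|B_k\|}{r_nN_k}.
\end{equation}
\end{lemma}
\begin{proof}
Let $H\xi=\sigma\xi$ with $\xi\ne0$, and put $c:=1/\sigma$ and $x:=(cy,z)$. Then $Fx(k\tau)=(-1)^k\xi$. Hence $x$ is a nonzero periodic solution of \eqref{eq:plant} with input $q(t)\xi$, which proves the first assertion.

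Formula \eqref{eq:Hseries} follows by inserting $q(t)=\frac4\pi\sum_{m\text{ odd}}m^{-1}\sin(m\Omega t)$. Termwise integration is valid because this series converges in $L^2$ over a period and the kernels decay exponentially.

The jumps of $q$ have size $2$ and are $\tau$ apart. Integration by parts therefore gives
\[
\|z_k(t)\|\le\Big(1+\frac2{1-e^{-\tau}}\Big)\frac{\|B_k\xi\|}{N_k}\le\frac{C\Omega\|B_k\xi\|}{N_k}.
\]
Since $\int_0^\infty\|e^{sA_{Y,n}}\|\,\dd s\le1/r_n$, we obtain \eqref{eq:Hcrude}.
\end{proof}

The terms of \eqref{eq:Hseries} will be estimated by
\begin{equation}\label{eq:blockres}
\begin{aligned}
\|(im\Omega I-A_{Y,n})^{-1}\|&\le1/\max\{r_n,|m\Omega-N_n|\},\\
\|(im\Omega I-A_{Z,k})^{-1}\|&\le1/\max\{1,|m\Omega-N_k|\}.
\end{aligned}
\end{equation}

\subsection{Coupled damped strings}
The first two examples are built from the following block. For $N\ge1$, put
\[
r:=N^\beta,\qquad\rho:=r/N\le1,\qquad\widehat F(N):=\begin{bmatrix}-\rho&1\\1&0\end{bmatrix}.
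\]
Then $\|\widehat F(N)\|\le2$, and direct multiplication gives
\begin{equation}\label{eq:blockPi}
\rho e_1e_1^\top\big(NJ-(1+r)I\big)-(NJ-I)\rho e_1e_1^\top=r\widehat F(N).
\end{equation}
Let $\widehat H(N,\Omega)$ be the right-hand side of \eqref{eq:Hseries} with $N_n=N_k=N$, $F_n=\widehat F(N)$, $D_{nk}=e_2e_2^\top$, and $B_k=rI$.

\begin{lemma}\label{lem:block}
As $N\to\infty$, uniformly for $|\Omega-N|\le1$, one has $\widehat H(N,\Omega)=\Sigma+o(1)$. Here $\Sigma$ is a real symmetric matrix that depends continuously on $(\rho,\Omega-N)$ and has eigenvalues $\pm\sigma$ with $1/5\le\sigma\le1$. Consequently, any real matrix of the form $\widehat H(N,\Omega)+o(1)$ has a real eigenvalue at least $1/6$ for large $N$.
\end{lemma}
\begin{proof}
Put $p:=1+im\Omega$. Since $(pI-NJ)^{-1}=(pI+NJ)/(p^2+N^2)$, the matrix in brackets in \eqref{eq:Hseries} equals
\begin{equation}\label{eq:nilpotent}
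\frac{r}{\big((p+r)^2+N^2\big)(p^2+N^2)}\begin{bmatrix}p\\N\end{bmatrix}\begin{bmatrix}-N&p\end{bmatrix}.
\end{equation}
By \eqref{eq:blockres}, the terms with $m\ge3$ contribute $O(r/N^2)$ in total. For $m=1$ and $\theta:=\Omega-N$, the denominator factors as
\[
(r+1+i\theta)(r+2iN+1+i\theta)(1+i\theta)(2iN+1+i\theta).
\]
Since $r\to\infty$, the matrix \eqref{eq:nilpotent} is
\[
\nu\begin{bmatrix}i&1\\1&-i\end{bmatrix}+o(1),\qquad\nu:=\frac{i}{2(1+i\theta)(\rho+2i)} .
\]
The first assertion follows with
\[
\Sigma:=\frac4\pi\begin{bmatrix}\re\nu&\im\nu\\\im\nu&-\re\nu\end{bmatrix},\qquad
\frac15<\frac{2}{\pi\sqrt{10}}\le\sigma=\frac{4|\nu|}{\pi}\le\frac1\pi .
\]
A real matrix $\Sigma+o(1)$ has trace $o(1)$ and determinant $-\sigma^2+o(1)$. This gives the second assertion.
\end{proof}

Each matrix \eqref{eq:nilpotent} has square zero. The nonzero eigenvalues of $\Sigma$ arise because sampling combines the frequencies $\Omega$ and $-\Omega$.

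\begin{proof}[Proof of statement 1 of Theorem~\ref{thm:sharp}]
Let $E=\ell^2$ if $\delta<1$ and $E=\mathrm{c}_0$ if $\delta=1$. Take $U:=Y$ and $N_n:=n$, the frequencies of a string of length $\pi$. Define
\[
B_nu:=r_nu_n,\qquad(Fy)_n:=\widehat F(n)y_n,\qquad D_{nn}:=\tfrac12r_n^\delta e_2e_2^\top,
\]
and $D_{nk}:=0$ for $n\ne k$. The matrix $(w_{nk})$ is diagonal and bounded, and (A1) and (A2) hold.

Lemma~\ref{lem:family} leaves only the Desch-Schappacher property for $\delta=1$ to be checked. Let $f=(y,z)\in C([0,1],X)$. The $Z$-component of $Vf$ vanishes, and the $n$th block of its $Y$-component has norm at most $\frac12\sup_t\|z_n(t)\|$. This tends to zero as $n\to\infty$, because $z$ has compact range. Hence $Vf\in C([0,1],X)$ and $v(1)\le1/2$.

By \eqref{eq:blockPi}, $\Pi$ is block diagonal, with blocks proportional to $e_1e_1^\top$. Thus $\Pi D=D\Pi=0$, and Lemma~\ref{lem:ct} applies with $D'=D$. The operators $A+cD$ with $c\in\CC\setminus\{0\}$ are similar to one another through a rescaling of $y$. By \eqref{eq:similar}, the continuous-time closed loop is therefore exponentially stable for every $c\in\CC$.

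For small $\tau$, take $n:=\lfloor\Omega\rfloor\ge1/\tau$. The operator $H$ is block diagonal, and its $n$th block is $\frac12r_n^\delta\widehat H(n,\Omega)$. By Lemma~\ref{lem:block}, it has a real eigenvalue at least $n^{\beta\delta}/12$. Lemma~\ref{lem:H} now gives $c^*(\tau)\le12\tau^{\beta\delta}$.
\end{proof}

\subsection{Two inputs and a rank-one perturbation}
We next connect widely separated blocks to a common input.

\begin{proof}[Proof of statement 2 of Theorem~\ref{thm:sharp}]
Let $E=\ell^2$ and $U=\CC^2$. Starting from $N_0:=1$, put $\varepsilon_n:=2^{-n}/N_{n-1}$, and then choose $N_n\ge2N_{n-1}$ so large that
\begin{equation}\label{eq:choice}
\varepsilon_n^4r_n^\delta\ge n,\qquad\varepsilon_n^4\psi(\pi/N_n)\ge6 .
\end{equation}
This construction gives
\begin{equation}\label{eq:hump}
\varepsilon_n\varepsilon_kN_l\le2^{-n-k}\qquad\text{whenever }l<\max\{n,k\}.
\end{equation}
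Define
\[
B_n:=\varepsilon_nr_nI,\qquad F_n:=\varepsilon_n\widehat F(N_n),\qquad D_{nk}:=\varepsilon_n\varepsilon_kr_n^\delta e_2e_2^\top .
\]
Then $w_{nk}\le2\varepsilon_n\varepsilon_k$, and (A1) and (A2) hold. The range of $D$ is spanned by $d:=(\varepsilon_nr_n^\delta e_2)_n\in Y_{-1}$. If $\delta=1$, then the $n$th block of $(Vf)(t)$ has norm at most $\varepsilon_n\|(\varepsilon_k)\|_{\ell^2}\|f\|$. Hence $Vf$ is continuous in $X$ and $v(1)\le\sum_n\varepsilon_n^2<1$, so $D$ is a Desch-Schappacher perturbation in this case too.

By \eqref{eq:blockPi}, $\Pi_{nn}e_2=0$. For $n\ne k$, we have $|N_n-N_k|\ge\max\{N_n,N_k\}/2$. Hence \eqref{eq:Pi} and \eqref{eq:hump} give
\[
\|\Pi_{nk}\|\,r_k^\delta\le C\varepsilon_n\varepsilon_k\min\{N_n,N_k\}\le C2^{-n-k}.
\]
Thus $\Pi d\in Z$, and Lemma~\ref{lem:ct} applies.

Let $\tau_j:=\pi/N_j$, so that $\Omega=N_j$. Then $H_{jj}=\varepsilon_j^4r_j^\delta\widehat H(N_j,N_j)$. We claim that $\|H_{nk}\|\le C2^{-n-k}$ for every other pair $(n,k)$. There are three cases.
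\begin{itemize}
\item If $\max\{n,k\}>j$, then \eqref{eq:Hcrude} gives $\|H_{nk}\|\le CN_j\varepsilon_n\varepsilon_k$.
\item If $k<j$ and $n\le j$, then the two resolvents in \eqref{eq:blockres} are bounded by $1/r_n$ and $2/(mN_j)$. Hence \eqref{eq:Hseries} gives $\|H_{nk}\|\le C\varepsilon_n\varepsilon_k$.
\item If $n<j=k$, then they are bounded by $2/(mN_j)$ and $1$. Hence $\|H_{nj}\|\le C\varepsilon_n\varepsilon_jN_n$.
\end{itemize}
In each case, the claim follows from \eqref{eq:hump}. By \eqref{eq:choice},
\begin{equation}\label{eq:Hlimit}
\varepsilon_j^{-4}r_j^{-\delta}H=\widehat H(N_j,N_j)+o(1)\qquad\text{as }j\to\infty .
\end{equation}
Lemmas~\ref{lem:block} and \ref{lem:H} yield, for large $j$,
\[
c^*(\tau_j)\le6\varepsilon_j^{-4}N_j^{-\beta\delta}\le\psi(\tau_j)\tau_j^{\beta\delta}.\qedhere
\]
\end{proof}

\begin{remark}
Robustness in continuous time cannot be omitted from Theorem~\ref{thm:log}. Since $r_j/N_j$ converges, the matrices \eqref{eq:Hlimit} converge to a real symmetric matrix. Let $\xi\in\RR^2$ be a unit eigenvector for its positive eigenvalue, which is at least $1/5$. Replace $B$ by $B\xi$ and $F$ by $\xi^\top F$. Lemma~\ref{lem:family} applies to the resulting single-input system, and $H$ becomes $\xi^\top H\xi$. Hence $c^*(\tau_j)\le\psi(\tau_j)\tau_j^{\beta\delta}$ still holds for large $j$.
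\end{remark}

\subsection{One input}
For the last example, we place oscillators at many odd harmonics of the square wave $q$.

\begin{proof}[Proof of statement 3 of Theorem~\ref{thm:sharp}]
Decreasing $\delta$ if necessary, we may assume that $\delta<1$. Fix an integer $L\ge\max\{5/(1-\beta),\,2/(\beta\delta)\}$, and put
\[
K_1:=2,\qquad\Omega_j:=K_{j+1}:=K_j^L .
\]
The $j$th \emph{cluster} consists of the frequencies $m\Omega_j$ with $m$ odd and $1\le m<K_j$. Let $(N_n)$ enumerate all clusters. The first $l$ clusters contain at most $K_l$ frequencies, and all of these are smaller than $K_l\Omega_l\le\Omega_{l+1}/2$.

Let $E=\ell^2$ and $U=\CC$. For $N_n$ in the $j$th cluster, put $\varepsilon_n:=1/K_j$ and
\[
B_n:=\varepsilon_nr_ne_1,\qquad F_n:=\varepsilon_ne_2^\top,\qquad D_{nn}:=\varepsilon_n^{-2}I .
\]
Set $D_{nk}:=0$ for $n\ne k$. We have $\sum_n\varepsilon_n^2<\infty$, $w_{nk}=\varepsilon_n\varepsilon_k$, and $\varepsilon_n^{-2}\le\Omega_j^{\beta\delta}\le r_n^\delta$. Thus (A1) and (A2) hold.

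By \eqref{eq:Pi}, the diagonal blocks of $\Pi D$ have norm at most $8$. Let $n\ne k$, and let $l$ be the larger of their cluster indices. Then $|N_n-N_k|\ge\Omega_l/2$, $r_n\le K_l\Omega_l^\beta$, and $\varepsilon_n/\varepsilon_k\le K_l$. Therefore,
\[
\sum_{n\ne k}\|\Pi_{nk}D_{kk}\|\le16\sum_lK_l^4\Omega_l^{\beta-1}\le16\sum_lK_l^{-1}<\infty .
\]
Hence $\Pi D\in\cL(X)$, and Lemma~\ref{lem:ct} applies.

Let $\tau_j:=\pi/\Omega_j$, so that $\Omega=\Omega_j$. We estimate the real number $H=\sum_nH_{nn}$. By \eqref{eq:Hcrude}, the clusters after the $j$th contribute at most
\[
C\sum_{l>j}K_l\Omega_j/\Omega_l\le C\sum_lK_l^{2-L}\le C
\]
in modulus. For $N_n$ in an earlier cluster, \eqref{eq:Hseries} and \eqref{eq:blockres} give $|H_{nn}|\le Cr_n/\Omega^2$.

Now let $N_n=m\Omega$ belong to the $j$th cluster. The harmonics $m'\ne m$ in \eqref{eq:Hseries} contribute at most
\[
C\sum_{m'\ne m}\frac{r_n}{(m'-m)^2\Omega^2}\le\frac{Cr_n}{\Omega^2}
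\]
in modulus. For the harmonic $m$, the expression in brackets in \eqref{eq:Hseries} is
\[
r_ne_2^\top\left(\frac{P_+}{1+r_n}+\frac{P_-}{(1+r_n+2iN_n)(1+2iN_n)}\right)e_1
=\frac i2\,\frac{r_n}{1+r_n}+O\Big(\frac{r_n}{\Omega^2}\Big).
\]
Hence $H_{nn}\ge1/(\pi m)-Cr_n/\Omega^2$. The sum of $r_n/\Omega^2$ over the first $j$ clusters is at most $K_j^2/\Omega\le1$. Consequently,
\[
H\ge\frac1\pi\sum_{m<K_j,~m\text{ odd}}\frac1m-C\ge\frac{\log K_j}{2\pi}-C=\frac{\log(\pi/\tau_j)}{2\pi L}-C .
\]
Lemma~\ref{lem:H} gives $c^*(\tau_j)\le C/\log(1/\tau_j)$ for large $j$.
\end{proof}

\section{Conclusion}
The stability margin obtained in \cite{Wakaiki} cannot in general be chosen independently of the sampling period, even if the nominal system is uniformly stable and the continuous-time loop tolerates every gain. For uniformly stable nominal systems, its worst-case order is $\tau^{\beta\delta}$. Under the hypotheses of Theorem~\ref{thm:log}, the worst-case order is $1/\log(1/\tau)$, while a second input already restores the exponent $\beta\delta$. The examples with finitely many inputs attain these rates along sequences of sampling periods. We have not determined the worst-case order for single-input systems with $\beta=1$ that are robust in continuous time.

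\end{document}
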